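\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poi}{\operatorname{poi}}

\begin{document}

\title{Minimax Accuracy of Missing Mass Estimation\\ for Any Alphabet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Good--Turing estimator predicts the total probability of the symbols absent from a sample. Skorski found its worst mean-squared error for $n$ draws from $m$ symbols. We ask how much of this error can be avoided by using any other estimator.

We show that Good--Turing is minimax to first order whenever $n$ and $m$ both grow, at arbitrary relative speeds. If $m/n$ stays below and away from $1/W(2)\approx1.173$, the best estimator gains $(K+o(1))(m\log m)^{2/3}/n^2$ over it, with an explicit $K>0$ depending on $m/n$.
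\end{abstract}

\section{Introduction}

\subsection{Background}

Draw $X_1,\ldots,X_n$ independently from an unknown distribution $p$ on a known alphabet $S$ of size $m\leqslant+\infty$. Some of the probabilities $p_s$ may be zero. Write $f_s$ for the number of occurrences of $s$, and $N_k$ for the number of symbols with $f_s=k$. The missing mass and its Good--Turing estimator~\cite{good} are
\begin{align*}
M_0=\sum_s p_s\I(f_s=0),\qquad \widehat M=\frac{N_1}{n}.
\end{align*}
Put $MSE=\E(\widehat M-M_0)^2$. The main theorem of Skorski~\cite{skorski} states that
\begin{align}\label{eq:skorski}
\sup_p MSE=\frac{\alpha}{n}+O(n^{-2}),
\end{align}
where $\alpha$ is a function of $m/n$, recalled in \eqref{eq:alpha} below. This describes one estimator. We study the minimax risk
\begin{align*}
R(n,m)=\inf_{\widetilde M}\ \sup_p\ \E(\widetilde M-M_0)^2,
\end{align*}
in which $\widetilde M$ ranges over all functions of the sample.

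\subsection{Related Work}

For $m=+\infty$, Rajaraman, Thangaraj and Suresh~\cite{rts} proved that $nR\geqslant\frac14+o(1)$. Acharya, Bao, Kang and Sun~\cite{abks} placed $nR$ asymptotically between $0.570\ldots$ and $0.608\ldots$. Recently Yi and You~\cite{yiyou} showed that $nR(n,+\infty)\to0.608\ldots$, the Good--Turing constant. This is the closest result to ours. Their lower bound perturbs a uniform law with any fixed mean count per symbol, and it lets the estimator know the list of symbols. It concerns the leading constant for $m$ of order $n$, and gives no second term.

For finite $m$, \eqref{eq:skorski} is an upper bound on $R$. Painsky~\cite{painsky} designed alternatives to Good--Turing by minimizing risk bounds, also under an alphabet constraint. The first-order efficiency of $N_1$ in Poisson mixture models is due to Zhang~\cite{zhang}.

Several of our tools come from other problems. The $\cos^2$ prior and the tangent-shaped correction are those of Levit~\cite{levit} and Bickel~\cite{bickel} for a bounded normal mean, and we integrate by parts as in the van Trees inequality~\cite{gill}. Sudijono, Dobriban and Tchetgen Tchetgen~\cite{sdt} showed, for randomized experiments, that a variance decaying linearly away from its maximum produces a second term of order $n^{-4/3}$. Pairing estimators with priors through extremal problems for polynomials or analytic functions follows Wu and Yang~\cite{wuyang} and Polyanskiy and Wu~\cite{pw}.

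\subsection{Our Contribution}

\begin{itemize}
\item We show that no estimator improves the constant $\alpha$ in \eqref{eq:skorski}. This holds uniformly as $\min\{m,n\}\to\infty$, including $m=o(n)$.
\item When the alphabet constraint is binding, we find the second term of $R(n,m)$ with its exact constant. Its order is $(m\log m)^{2/3}/n^2$, far larger than the remainder in \eqref{eq:skorski}.
\item We construct estimators and priors that attain this term.
\end{itemize}

\section{Results}

Let $W(2)=0.8526\ldots$ be the solution of $x\e^x=2$. Logarithms are natural and $n\geqslant3$. Put
\begin{align*}
\bar m=\min\Big\{m,\frac{n}{W(2)}\Big\},\qquad \beta=\frac{\bar m}{n},\qquad \Delta=(\bar m\log\bar m)^{2/3}.
\end{align*}
Let $c$ maximize $F(x)=(x+x^2)\e^{-x}-\beta x^2\e^{-2x}$ over $0\leqslant x\leqslant1/\beta$; it is unique by Lemma~\ref{lem:gap}. The constant in \eqref{eq:skorski} and our second-order constant are
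\begin{align}\label{eq:alpha}
\alpha=\beta F(c),\qquad K=(12\pi^2\kappa^2)^{1/3},\quad\text{where }\ \kappa=c^4\e^{-2c}(1-2\beta\e^{-c}).
\end{align}

\subsection{Distance to the Worst Case}

We first rewrite the Good--Turing error so that its distance from the maximum is visible. Define
\begin{align*}
a(x)=x\e^{-x},\qquad b=1-2\beta a(c),\qquad g(x)=(x^2+bx)\e^{-x}.
\end{align*}
Let $D$ be the gap between $g$ and its tangent at $c$:
\begin{align*}
D(x)=g(c)+g'(c)(x-c)-g(x),\qquad \mu=D(0)=c^3\e^{-c}(1-2\beta\e^{-c}).
\end{align*}
Thus $\kappa=\mu a(c)$.

\begin{theorem}\label{thm:gap}
We have $D\geqslant0$ on $[0,\infty)$, and for every $m$ and $p$
\begin{align*}
n^2\,MSE=n\alpha-\sum_sD(np_s)-\frac1n\Big(\sum_sa(np_s)-\bar m\,a(c)\Big)^2+O(1),
\end{align*}
with an absolute constant in $O(1)$.
\end{theorem}

This is a rearrangement of the risk formula of~\cite{rts,skorski}. For $m=+\infty$, a similar linearization appears in~\cite{yiyou}.

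\subsection{Correcting the Good--Turing Estimator}

Fix $0<\epsilon<\frac12$ and suppose that $\kappa\geqslant\epsilon$. By Lemma~\ref{lem:gap} this forces $\bar m=m$. For a positive integer $\ell$, define the entire function
\begin{align}\label{eq:phi}
\varphi(x)=-(1-\epsilon)\mu\left(\frac{\sin(\ell\pi\sqrt{x/c})}{\ell\pi\sqrt{x/c}}\right)^{4}\cos(\sigma\sqrt x),\qquad \sigma^2=\frac83(1-\epsilon)\log m.
\end{align}
Define $h_k$ by $\e^x\varphi(x)=\sum_{k\geqslant0}h_kx^k/k!$. We use two statistics:
\begin{align*}
\widehat A=m\mu+ng'(c)-bN_1-2N_2,\qquad \widehat B=\sum_{k\geqslant0}h_kN_k.
\end{align*}
Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[0,3]$. Fix also a smooth, compactly supported $\psi:\mathbb R^2\to\mathbb R$ with
\begin{align}\label{eq:psi}
\psi(u,v)=-\chi(u)\,\frac{\pi}{u+\epsilon}\tan\frac{\pi v}{2(u+\epsilon)}\qquad\text{for }|v|\leqslant u.
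\end{align}
Such a $\psi$ exists, because the right-hand side is smooth on the larger set $|v|<u+\epsilon$. The estimator is
\begin{align}\label{eq:est}
\widetilde M=\frac{N_1}{n}+\frac{\gamma\sqrt\Delta}{n}\,\psi\Big(\frac{\widehat A}{\Delta},\frac{\widehat B}{\Delta}\Big),\qquad \gamma=\frac43(1-\epsilon)^2\kappa.
\end{align}

\begin{theorem}\label{thm:upper}
There is $\ell=\ell(\epsilon)$ such that, as $m\to\infty$ and uniformly over $n$ with $\kappa\geqslant\epsilon$, the estimator \eqref{eq:est} satisfies
\begin{align*}
\sup_p\E(\widetilde M-M_0)^2\leqslant\frac\alpha n-\big((1-\epsilon)^{4/3}K-\epsilon-o(1)\big)\frac{\Delta}{n^2}.
\end{align*}
\end{theorem}

\subsection{Minimax Mean-Squared Error}

Our main result says that this gain is the largest possible.

\begin{theorem}\label{thm:main}
As $\min\{m,n\}\to\infty$, uniformly in $m/n$ and with $m=+\infty$ allowed,
\begin{align*}
R(n,m)=\frac{\alpha}{n}-\big(K+o(1)\big)\frac{(\bar m\log\bar m)^{2/3}}{n^2}.
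\end{align*}
The constant $K$ is positive if and only if $m<n/W(2)$.
\end{theorem}

We have $n\alpha=\bar mF(c)$, and $F(c)$ is bounded away from zero by Lemma~\ref{lem:gap}. Dividing by \eqref{eq:skorski} therefore gives the following.

\begin{corollary}
Good--Turing is asymptotically minimax whenever $\min\{m,n\}\to\infty$. More precisely,
\begin{align*}
\frac{R(n,m)}{\sup_pMSE}=1-\Big(\frac{K}{F(c)}+o(1)\Big)\frac{(\log\bar m)^{2/3}}{\bar m^{1/3}}.
\end{align*}
\end{corollary}

For example, $m=n$ gives $c=1$ and
\begin{align*}
R(n,n)=\frac{2\e^{-1}-\e^{-2}}{n}-(K+o(1))\frac{(\log n)^{2/3}}{n^{4/3}},\qquad K=\frac{(12\pi^2(\e-2)^2)^{1/3}}{\e^2}\approx0.533.
\end{align*}
As $m/n\to0$, we have $c\to\frac{1+\sqrt5}2$, and $F(c)$ and $K$ tend to about $0.84$ and $2.05$. For $m\geqslant n/W(2)$ the theorem reads $R(n,m)=\alpha/n+o(n^{-4/3}(\log n)^{2/3})$ with $\alpha=0.608\ldots$. In that range it adds a rate to the limit of~\cite{yiyou}, but does not identify the second term.

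\section{Preliminaries}

Write $\poi_x(k)=\e^{-x}x^k/k!$. We need three classical facts.

\begin{lemma}[Poisson Approximation~\cite{barbour}]\label{lem:poi}
The total variation distance between the binomial law with parameters $n,p$ and $\poi_{np}$ is at most $p$. Hence, for bounded $u$,
\begin{align*}
\Big|\E\sum_su(f_s)-\sum_s\sum_ku(k)\poi_{np_s}(k)\Big|\leqslant2\sup|u|.
\end{align*}
\end{lemma}

\begin{lemma}[Efron--Stein Inequality~\cite{blm}]\label{lem:es}
If $V$ is a function of independent $X_1,\ldots,X_n$, and $V_i$ is a function of $(X_j)_{j\ne i}$, then $\Var V\leqslant\sum_i\E(V-V_i)^2$. In particular, deleting one draw at a time gives
\begin{align*}
\Var\sum_su_s(f_s)\leqslant\sum_s\E\big[f_s\,(u_s(f_s)-u_s(f_s-1))^2\big].
\end{align*}
\end{lemma}

\begin{lemma}[Bernstein's Inequality~\cite{boas}]\label{lem:bern}
If $\Phi$ is entire of exponential type at most $\tau$, then $\sup_{\mathbb R}|\Phi^{(j)}|\leqslant\tau^j\sup_{\mathbb R}|\Phi|$ for all $j$.
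\end{lemma}

The next lemma quantifies the convexity analysis of $g$ in~\cite{skorski}.

\begin{lemma}[Tangent Gap]\label{lem:gap}
We have $c=\min\{1/\beta,c_\beta\}$, where $c_\beta$ is the unique root above $1$ of $x(x-1)(1-2\beta\e^{-x})=1$. Moreover, for an absolute constant $c_0>0$:
\begin{itemize}
\item $W(2)\leqslant c<2$, $0<b<1$ and $F(c)\geqslant c_0$;
\item $g'(c)\geqslant0$ and $g'(c)(1-\beta c)=0$;
\item $\mu\geqslant0$, with equality if and only if $\beta=1/W(2)$;
\item $D(x)\geqslant c_0\,\mu\min\{(x-c)^2,1\}$ for all $x\geqslant0$.
\end{itemize}
\end{lemma}

In particular $0\leqslant\kappa\leqslant16\e^{-4}$, so $K<3$.

The last lemma replaces differentiation at zero by a signed measure on $[0,\infty)$. It is a Gaussian-damped form of the interpolation formulas behind Bernstein's inequality~\cite{boas}.

\begin{lemma}[Differentiation Formula]\label{lem:nu}
Let $0<\epsilon<\frac12$ and $\sigma\geqslant1$. There is a signed measure $\nu$ on $[0,\infty)$ such that
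\begin{align*}
\int d\nu=0,\qquad\int d|\nu|\leqslant\frac{\sigma^2}2+O(1),\qquad\int x^k\,d|\nu|=O(\sigma)\quad(1\leqslant k\leqslant4),
\end{align*}
and such that
\begin{align}\label{eq:diff}
\int\phi\,d\nu=\phi'(0)+O\big(\e^{-\sigma^2/(8+12\epsilon)}\big)
\end{align}
for every entire $\phi$ satisfying
\begin{align}\label{eq:growth}
|\phi(t^2)|\leqslant\exp\big(\epsilon(\operatorname{Re}t)^2+(2+\epsilon)(\operatorname{Im}t)^2\big),\qquad t\in\mathbb C.
\end{align}
The implied constants depend only on $\epsilon$.
\end{lemma}

\section{Proofs}

Throughout, $x_s=np_s$ and $Z=N_1-nM_0$, so that $\E Z^2=n^2\,MSE$. Note that
\begin{align}\label{eq:bias}
0\leqslant\E Z=n\sum_sp_s^2(1-p_s)^{n-1}\leqslant1.
\end{align}

\subsection{Proof of Lemma~\ref{lem:gap}}

We have
\begin{align*}
\e^xF'(x)=1-x(x-1)(1-2\beta\e^{-x}).
\end{align*}
Since $\beta<1.18$, this is at least $1-\beta/2>0.4$ on $[0,1]$, and it decreases strictly to $-\infty$ on $[1,\infty)$. This gives the formula for $c$, the bound $c\geqslant\min\{1,1/\beta\}\geqslant W(2)$, and the lower bound on $F(c)$. If $\beta\leqslant\frac12$ then $F'(2)<0$, and otherwise $1/\beta<2$; in both cases $c<2$. The second item follows from $g'(c)=F'(c)$.

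From $\beta c\leqslant1$ we get $1>b\geqslant1-2\e^{-c}>0$, and also $2\beta\e^{-c}\leqslant2/(c\e^c)\leqslant1$. Both of the last inequalities are equalities exactly when $c=W(2)=1/\beta$. This proves the third item.

For the last item, we compute
\begin{align*}
\e^xD''(x)=4x-x^2-2+b(2-x).
\end{align*}
This quadratic is negative at $0$ and exceeds $0.6$ at $c$, so its roots satisfy $0<x_-<c<x_+$. Since $D'''$ is uniformly bounded, there is an absolute $r_0>0$ with $D''\geqslant r_0$ on $[c-r_0,c+r_0]$. As $D(c)=D'(c)=0$, we have $D(x)\geqslant r_0(x-c)^2/2$ on this interval. By convexity, $D\geqslant r_0^3/2$ on the rest of $[x_-,x_+]$.

On $[0,x_-]$ the function $D$ is concave, so it is at least $\min\{\mu,r_0^3/2\}$. On $[x_+,\infty)$ it is concave, and it is bounded below because $g'(c)\geqslant0$; hence it is nondecreasing there. The claim follows, since $\mu$ is bounded. \hfill$\square$

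\subsection{Proof of Lemma~\ref{lem:nu}}

Put $z_j=(j\pi/\sigma)^2$ and $w_j=2(-1)^{j+1}\e^{-2\epsilon z_j}/z_j$, and let
\begin{align*}
\nu=\sum_{j\geqslant1}w_j(\delta_{z_j}-\delta_0).
\end{align*}
Write $\eta=\e^{-\sigma^2/(8+12\epsilon)}$ and $y=\sigma/(4+6\epsilon)$. We integrate
\begin{align*}
\frac{\sigma\,\phi(t^2)\,\e^{-2\epsilon t^2}}{t^2\sin\sigma t}
\end{align*}
around the rectangle $|\operatorname{Im}t|\leqslant y$, $|\operatorname{Re}t|\leqslant(j+\frac12)\pi/\sigma$, and let $j\to\infty$.

On the vertical sides $|\sin\sigma t|\geqslant1$, so by \eqref{eq:growth} their contribution tends to zero. On the horizontal sides $|\sin\sigma t|\geqslant\sinh\sigma y$, so the integrand is $O(\e^{-\epsilon(\operatorname{Re}t)^2+(2+3\epsilon)y^2-\sigma y})$. Its integral is $O(\eta)$. Summing the residues at $0$ and at $\pm j\pi/\sigma$ gives
\begin{align*}
\phi'(0)+\Big(\frac{\sigma^2}6-2\epsilon\Big)\phi(0)-\sum_{j\geqslant1}w_j\phi(z_j)=O(\eta).
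\end{align*}
The case $\phi=1$ shows that $\sum_jw_j=\sigma^2/6-2\epsilon+O(\eta)$. Substituting this back, and using $|\phi(0)|\leqslant1$, proves \eqref{eq:diff}.

Next, $\sum_j|w_j|\leqslant2\sum_j1/z_j=\sigma^2/3$. Together with the atom at zero, this gives $\int d|\nu|\leqslant\sigma^2/2+O(1)$. Finally, for $1\leqslant k\leqslant4$ we have $\int x^kd|\nu|=O(\sum_j\e^{-\epsilon z_j})=O(\sigma)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gap}}

Expand $Z^2$ as in~\cite{rts}. With $q=p_s+p_t$,
\begin{align*}
\E Z^2=\sum_sx_s\big[(1-p_s)^{n-1}+x_s(1-p_s)^n\big]+\sum_{s\ne t}p_sp_t(1-q)^{n-2}(n^2q^2-n).
\end{align*}
The bracket equals $(1+x_s)\e^{-x_s}+O(n^{-1})$. Also $n^2q^2(1-q)^{n-2}=O(1)$ and $(1-q)^{n-2}=\e^{-nq}+O(n^{-1})$. These estimates are uniform for $p_s,q\in[0,1]$. The missing diagonal contributes $n\sum_sp_s^2\e^{-2x_s}=O(1)$. We thus recover the formula of~\cite{skorski},
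\begin{align*}
\E Z^2=\sum_s(x_s+x_s^2)\e^{-x_s}-\frac1n\Big(\sum_sa(x_s)\Big)^2+O(1).
\end{align*}
Centering the square at $\bar ma(c)$ turns it into
\begin{align*}
\E Z^2=\sum_sg(x_s)+\bar m\beta a(c)^2-\frac1n\Big(\sum_sa(x_s)-\bar ma(c)\Big)^2+O(1).
\end{align*}
Now $g(x)=\mu+g'(c)x-D(x)$. By Lemma~\ref{lem:gap}, $\mu=0$ if $m>\bar m$, and $g'(c)n=g'(c)\bar mc$ in all cases. Hence $\sum_sg(x_s)=\bar mg(c)-\sum_sD(x_s)$. It remains to note that $\bar m(g(c)+\beta a(c)^2)=\bar mF(c)=n\alpha$. The inequality $D\geqslant0$ is part of Lemma~\ref{lem:gap}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}

In this proof, constants depend only on $\epsilon$ and on the fixed choices of $\ell$ and $\psi$. All estimates are uniform in $n$ and $p$. Note that $\mu\geqslant\kappa\geqslant\epsilon$ and $\Delta^{3/2}=m\log m$. Put
\begin{align*}
A=\sum_sD(x_s),\qquad B=\sum_s\varphi(x_s).
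\end{align*}

\subsubsection{The Pair $(A,B)$ Lies in a Cone}

We choose $\ell$ so that $|\varphi|\leqslant D$ on $[0,\infty)$. Since $D'$ is bounded, there is $x_*=x_*(\epsilon)>0$ with $D\geqslant(1-\epsilon)\mu\geqslant|\varphi|$ on $[0,x_*]$. For $x\geqslant x_*$ put $t=\sqrt{x/c}$. As $\ell$ is an integer, $\sin^4(\ell\pi t)\leqslant\ell^2\pi^2(t-1)^2$. Therefore
\begin{align*}
|\varphi(x)|\leqslant\frac{\mu(t-1)^2}{\ell^2\pi^2t^4}\leqslant\frac{C_\epsilon}{\ell^2}\,\mu\min\{(x-c)^2,1\},
\end{align*}
with $C_\epsilon$ independent of $\ell$. By Lemma~\ref{lem:gap}, any $\ell$ with $\ell^2\geqslant C_\epsilon/c_0$ works. Consequently $|B|\leqslant A$ for every $p$.

\subsubsection{Size of the Coefficients}

Directly from the definitions,
\begin{align}\label{eq:phiprime}
h_1-h_0=\varphi'(0)=(1-\epsilon)\mu\frac{\sigma^2}2+O(1),\qquad\sup_{x\geqslant0}|x\varphi'(x)|=O(\sigma),
\end{align}
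and
\begin{align}\label{eq:means}
\sum_kh_k\poi_x(k)=\varphi(x),\qquad\sum_kk(h_k-h_{k-1})\poi_x(k)=x\varphi'(x).
\end{align}
Let $\tau=\sigma+4\ell\pi/\sqrt c$, so that $|\varphi(t^2)|=O(|t|^{-4}\e^{\tau|\operatorname{Im}t|})$. For $|t|^2=k$ we have
\begin{align*}
\operatorname{Re}(t^2)+\tau|\operatorname{Im}t|=k-2(\operatorname{Im}t)^2+\tau|\operatorname{Im}t|\leqslant k+\tau^2/8.
\end{align*}
Apply Cauchy's estimate to $\e^x\varphi(x)$ on the circle $|x|=k$, and use $k!\,\e^kk^{-k}=O(\sqrt k)$. Together with $|h_0|\leqslant\mu$, this gives
\begin{align}\label{eq:H}
|h_k|\leqslant\frac{H}{(k+1)^{3/2}},\qquad H=C\e^{\tau^2/8}=m^{(1-\epsilon)/3+o(1)}.
\end{align}

For small $k$ we need a better bound. Lemma~\ref{lem:bern}, applied to $t\mapsto\varphi(t^2)$, shows that the $j$th Taylor coefficient of $\varphi$ has modulus at most $\mu\tau^{2j}/(2j)!$. Hence
\begin{align*}
|h_k|\leqslant\mu\sum_j\frac{k^j\tau^{2j}}{(2j)!}\leqslant\mu\e^{\tau\sqrt k}.
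\end{align*}
Put $v_s=\E[f_s(h_{f_s}-h_{f_s-1})^2]$. If $x_s\leqslant3$, then for every $t>0$ the inequality $2\tau\sqrt k\leqslant\tau^2/t+tk$ gives
\begin{align*}
v_s\leqslant4\mu^2\e^{\tau^2/t}\,\E\,\e^{(t+1)f_s}\leqslant4\mu^2\exp(\tau^2/t+3\e^{t+1}).
\end{align*}
Here $\tau^2=O(\log m)$, and $t$ can be an arbitrarily large constant. Combining this with \eqref{eq:H},
\begin{align}\label{eq:vs}
v_s\leqslant m^{o(1)}\ \text{ if }x_s\leqslant3,\qquad v_s=O(H^2)\ \text{ for all }s.
\end{align}

\subsubsection{Effect of One Draw}

We mark by a prime the counts, the statistics and the missing mass computed from $X_1,\ldots,X_{n-1}$, keeping all coefficients unchanged. Define
\begin{align*}
J=\widehat B-\widehat B',\qquad\bar J=\E[J\mid X_1,\ldots,X_{n-1}]=\sum_sp_s(h_{f'_s+1}-h_{f'_s}).
\end{align*}
By exchangeability of the draws, $n\E J^2=\sum_sv_s$ and $n\E J=\sum_s\E[f_s(h_{f_s}-h_{f_s-1})]$. The function $k(h_k-h_{k-1})$ is $O(H)$ by \eqref{eq:H}. So Lemma~\ref{lem:poi}, \eqref{eq:phiprime} and \eqref{eq:means} give $n\E\bar J=O(m\sigma+H)$.

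By Lemma~\ref{lem:es} and \eqref{eq:H},
\begin{align*}
\Var\bar J\leqslant O(H^2)\sum_sp_s^2\,\E\frac1{(f'_s+1)(f'_s+2)}=O\Big(\frac{mH^2}{n^2}\Big),
\end{align*}
because each term of the sum is at most $\frac1{n(n+1)}$. Since $H=o(\sqrt m)$, we conclude that
\begin{align}\label{eq:J}
n\E J^2=O(mH^2),\qquad n\E|\bar J|=O(m\sigma).
\end{align}

\subsubsection{The Cross Term}

Let $\Psi(u,v)=\gamma\sqrt\Delta\,\psi(u/\Delta,v/\Delta)$ and $U=\Psi(\widehat A,\widehat B)$, so that $n(\widetilde M-M_0)=Z+U$. The derivatives of $\Psi$ of order $j$ are $O(\Delta^{1/2-j})$.

Given the first $n-1$ draws, the last draw is a new symbol with probability $M_0'$. In that case $U$ equals
\begin{align*}
U^+=\Psi\big(\widehat A'-b,\ \widehat B'+\varphi'(0)\big),
\end{align*}
which depends only on the first $n-1$ draws. By exchangeability, $\E[N_1U]=n\E[M_0'U^+]$. Also $M_0'\geqslant M_0$, and $n\E[M_0'-M_0]=\E Z\leqslant1$. Therefore
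\begin{align*}
\E[ZU]=n\E[M_0'(U^+-U)]+O(\sqrt\Delta).
\end{align*}
Since $\widehat A-\widehat A'=O(1)$, Taylor's formula gives
\begin{align*}
U^+-U=\partial_v\Psi(\widehat A',\widehat B')\,(\varphi'(0)-J)+O(\Delta^{-1/2})+O(\Delta^{-3/2})(\sigma^4+J^2).
\end{align*}
Multiply by $nM_0'$ and take expectations, using $M_0'\leqslant1$, $n\E M_0'=\E N_1\leqslant m$ and \eqref{eq:J}. In the term linear in $J$ we may replace $J$ by $\bar J$, so this term is $O(m\sigma\Delta^{-1/2})=O(\Delta/\sqrt{\log m})$. The two remainders contribute $O(\Delta/\log m)$ and $O(\sigma^4+H^2)$. All three are $o(\Delta)$. Thus, for every $p$,
\begin{align}\label{eq:cross}
\E[ZU]=\varphi'(0)\,\E\big[nM_0'\,\partial_v\Psi(\widehat A',\widehat B')\big]+o(\Delta).
\end{align}

In particular $\E[2ZU+U^2]\leqslant C\Delta$ for every $p$. If $A\geqslant(C+4)\Delta$, Theorem~\ref{thm:gap} gives $\E(Z+U)^2\leqslant n\alpha-3\Delta$ for large $m$. This suffices, as $K<3$. From now on we assume $A\leqslant(C+4)\Delta$.

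\subsubsection{Concentration Near the Worst Case}

By Lemma~\ref{lem:gap}, $\sum_s\min\{(x_s-c)^2,1\}=O(\Delta)$. In particular, only $O(\Delta)$ symbols have $x_s>3$. Lemmas~\ref{lem:poi} and~\ref{lem:es}, with \eqref{eq:means}--\eqref{eq:vs}, yield
\begin{align*}
\E(\widehat A-A)^2=O(m),\qquad\E(\widehat B-B)^2\leqslant m^{1+o(1)}+O(H^2\Delta).
\end{align*}
Both bounds are $o(\Delta^2)$. The same holds for $\widehat A'$ and $\widehat B'$, which differ from $\widehat A$ and $\widehat B$ by $O(H)$.

By Lemma~\ref{lem:poi} and the Cauchy--Schwarz inequality,
\begin{align*}
n\E M_0'=\sum_sa(x_s)+O(1)=ma(c)+O(\sqrt{m\Delta}).
\end{align*}
The indicators $\I(f'_s=0)$ are negatively correlated, so $\Var(nM_0')\leqslant\sum_sx_s^2(1-p_s)^{n-1}=O(m)$. Hence $\E|nM_0'-ma(c)|=o(m)$.

\subsubsection{Summing Up}

Put $(u,v)=(A/\Delta,B/\Delta)$. By \eqref{eq:phiprime}, $ma(c)\varphi'(0)=(\gamma+o(1))\Delta^{3/2}$. The functions $\psi^2$ and $\partial_v\psi$ are bounded and Lipschitz. So \eqref{eq:cross} and the previous step give
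\begin{align*}
\E[2ZU+U^2]=\gamma^2\Delta\,(2\partial_v\psi+\psi^2)(u,v)+o(\Delta).
\end{align*}
Since $|v|\leqslant u$, formula \eqref{eq:psi} applies. Using $\chi^2\leqslant\chi$ and $\sec^2-\tan^2=1$, we get $2\partial_v\psi+\psi^2\leqslant-\chi(u)\pi^2/(u+\epsilon)^2$. Theorem~\ref{thm:gap} now gives
\begin{align*}
\frac{n\alpha-\E(Z+U)^2}{\Delta}\geqslant u+\chi(u)\frac{\pi^2\gamma^2}{(u+\epsilon)^2}-o(1).
\end{align*}
For $u>3$ the right-hand side exceeds $K-o(1)$. For $u\leqslant3$ we have $\chi(u)=1$, and by the AM--GM inequality it is at least
\begin{align*}
3(\pi^2\gamma^2/4)^{1/3}-\epsilon-o(1)=(1-\epsilon)^{4/3}K-\epsilon-o(1).
\end{align*}
This completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Reductions}

The statement on the sign of $K$ follows from Lemma~\ref{lem:gap}. For the upper bound on $R$, use Theorem~\ref{thm:upper} when $\kappa\geqslant\epsilon$. When $\kappa<\epsilon$ we have $K\leqslant5\epsilon^{2/3}$, and we use Good--Turing with Theorem~\ref{thm:gap}. Then let $\epsilon\to0$.

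For the lower bound we may assume $m\leqslant n/W(2)$. Indeed, $R(n,m)$ is nondecreasing in $m$. At $m=\lfloor n/W(2)\rfloor$ and for large $n$ we have $c=1/\beta=W(2)+O(n^{-1})$. So at this point $K=o(1)$, and $n\alpha$ is within $O(1)$ of its value for all larger $m$.

We will construct a prior on $p$. Write any estimator as $(N_1+U)/n$, and let $f=(f_s)_s$. Under any prior, the conditional expectation of $Z$ given the sample depends only on $f$. Hence
\begin{align}\label{eq:bayes}
n^2R(n,m)\geqslant\inf_U\E(Z+U)^2=\E Z^2-\big\|\E[Z\mid f]\big\|_2^2,
\end{align}
where expectations now include the prior. Theorem~\ref{thm:gap} will handle the first term. For the second, we build a one-parameter family whose score is nearly proportional to the conditional mean of $Z$.

\subsubsection{The Prior}

Fix $0<\epsilon<\frac12$ and $L>0$. From here on, constants depend only on $\epsilon$ and $L$, and $m$ is large. Label the symbols $0,1,\ldots,m'$, where $m'=m-1$. In this proof we take
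\begin{align*}
\sigma^2=\frac{8+12\epsilon}3\log m,\qquad\Theta=\frac{L\Delta}{\log m}.
\end{align*}
Let $\nu$ be the measure of Lemma~\ref{lem:nu}; the error in \eqref{eq:diff} is then $O(m^{-1/3})$. Let $\mathcal E$ be the exponential law with mean $4/\epsilon$. For $|\theta|\leqslant\Theta$ define
\begin{align*}
G_\theta=(1-\eta)\delta_c+\frac{\Theta|\nu|+\theta\nu}{m'}+m^{-1/3}\mathcal E,\qquad\eta=\frac{\Theta}{m'}\int d|\nu|+m^{-1/3}=O(\Delta/m).
\end{align*}
This is a probability measure. Its mean is $c+O(\Delta/m)$, and its fourth moment is bounded.

Let $\xi_1,\ldots,\xi_{m'}$ be independent with law $G_\theta$, and let $\xi_0=n-m'c$. Since $mc\leqslant n$, we have $\xi_0\geqslant c$. Put
\begin{align*}
r=\frac{n}{\xi_0+m'\int x\,dG_\theta},\qquad\lambda_s=r\xi_s,\qquad\Lambda=\sum_s\lambda_s,\qquad p_s=\frac{\lambda_s}{\Lambda}.
\end{align*}
Then $\Lambda$ has mean $n$, and
\begin{align}\label{eq:r}
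r=1+O(\Delta/m),\qquad\partial_\theta\log r=-\frac rn\int x\,d\nu.
\end{align}

Let $Q_\theta$ be the joint law of $(\lambda,f)$ when, given $\lambda$, the $f_s$ are independent with laws $\poi_{\lambda_s}$. Let $P_\theta$ be $Q_\theta$ conditioned on $\sum_sf_s=n$. Under $P_\theta$ and given $\lambda$, the vector $f$ is multinomial with parameters $n,p$. So $P_\theta$ defines a prior on $p$ in our original sampling model. Finally, we draw $\theta$ from the density
\begin{align*}
w(\theta)=\frac1\Theta\cos^2\frac{\pi\theta}{2\Theta}\quad(|\theta|\leqslant\Theta),\qquad\text{for which}\quad\int\frac{(w')^2}{w}=\frac{\pi^2}{\Theta^2}.
\end{align*}
Until the last step, $\theta$ is fixed and all bounds are uniform in $\theta$. We write $\E_\theta$ and $\|\cdot\|_{j,\theta}$ for the expectation and the $L^j$ norm under $P_\theta$.

\subsubsection{Conditioning Costs a Constant Factor}

Let $\zeta(\lambda_1,f_1)$ have mean zero under $Q_\theta$. We claim that, for $j=2,4$,
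\begin{align}\label{eq:cond}
\Big\|\sum_{s\geqslant1}\zeta(\lambda_s,f_s)\Big\|_{j,\theta}=O(\sqrt m)\,\|\zeta(\lambda_1,f_1)\|_{L^j(Q_\theta)}.
\end{align}

Under $Q_\theta$ the variance of $\Lambda$ is $O(m)=O(n)$, so $|\Lambda-n|=O(\sqrt n)$ with probability at least $\frac12$. By Stirling's formula, $Q_\theta(\sum_sf_s=n)=\Omega(n^{-1/2})$.

Split $\{1,\ldots,m'\}$ into two sets of size at most $m/2$, and let $I$ be either one. Under $Q_\theta$, the sum $\sum_{s\notin I}\lambda_s$ has mean at least $n/3$ and variance $O(n)$. It is therefore at least $n/4$, except with probability $O(n^{-1})$. Since $\max_k\poi_x(k)=O(x^{-1/2})$, we get
\begin{align*}
\max_kQ_\theta\Big(\sum_{s\notin I}f_s=k\Big)=O(n^{-1/2}).
\end{align*}
By Bayes' rule, the law of $(\lambda_s,f_s)_{s\in I}$ under $P_\theta$ has a bounded density with respect to its law under $Q_\theta$. The usual second and fourth moment bounds for independent sums, applied to each half, prove \eqref{eq:cond}. In particular,
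\begin{align}\label{eq:Lambda}
\|\Lambda-n\|_{4,\theta}=O(\sqrt m).
\end{align}

\subsubsection{Good--Turing Error Under the Prior}

Both $u=a$ and $u=g$ satisfy $|u(tx)-u(x)|=O(|t-1|)$ for all $x\geqslant0$ and $t>0$, because $u(x)$ and $xu'(x)$ are bounded. Also $D+g$ is affine. So replacing $x_s$ by $\lambda_s=x_s\Lambda/n$ changes $\sum_sa(x_s)$ and $\sum_sD(x_s)$ by $O(|\Lambda-n|)$.

The symbol $0$ contributes $O(1)$ to both new sums. Indeed, by Lemma~\ref{lem:gap}, either $g'(c)=0$ and $D$ is bounded, or $mc=n$ and $\xi_0=c$. By \eqref{eq:cond} and \eqref{eq:Lambda}, the two sums in Theorem~\ref{thm:gap} are therefore within $O(\sqrt m)$, in $L^2(P_\theta)$, of
\begin{align*}
m'\int a(rx)\,dG_\theta=ma(c)+O(\Delta)\qquad\text{and}\qquad m'\int D(rx)\,dG_\theta.
\end{align*}
Thus the squared term in Theorem~\ref{thm:gap} has expectation $O(\Delta^2/n)=o(\Delta)$.

In the second integral, the atom $(1-\eta)\delta_c$ contributes $O(m(r-1)^2)=o(\Delta)$, since $D(c)=D'(c)=0$. The exponential part contributes $O(m^{2/3})=o(\Delta)$. As $D(rx)\leqslant\mu+O(x)$, the remaining part contributes at most $\Theta(\mu\sigma^2/2+O(\sigma))$, by Lemma~\ref{lem:nu}. Altogether,
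\begin{align}\label{eq:first}
\E_\theta Z^2\geqslant n\alpha-\Big(\big(\tfrac43+2\epsilon\big)\mu L+o(1)\Big)\Delta.
\end{align}

\subsubsection{Effect of $\nu$ on the Counts}

Define $q(k)$ and $d(k)$ by
\begin{align*}
q(k)=\int\poi_{rx}(k)\,dG_\theta(x),\qquad\int\poi_{rx}(k)\,d\nu(x)=r\big(\I(k=1)-\I(k=0)\big)+d(k).
\end{align*}
Let $\rho=1+\epsilon/2$. For any choice of signs, the entire function $\phi(z)=\sum_k\pm\rho^k\poi_{rz}(k)$ satisfies $|\phi(z)|\leqslant\e^{r(\rho|z|-\operatorname{Re}z)}$. This implies \eqref{eq:growth} once $r\leqslant1+\epsilon/5$. The derivative of $\poi_{rz}(k)$ at $z=0$ is $r(\I(k=1)-\I(k=0))$. Choosing the signs of $d(k)$, we deduce from \eqref{eq:diff} that
\begin{align*}
\sum_k\rho^k|d(k)|=O(m^{-1/3}).
\end{align*}
We also have $\sum_kd(k)=0$ and $\sum_kkd(k)=r(\int x\,d\nu-1)$. The latter gives
\begin{align}\label{eq:numean}
\int x\,d\nu=1+O(m^{-1/3}).
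\end{align}

An exponential mixture of Poisson laws is geometric. So, as $r\geqslant\frac12$, the component $\mathcal E$ ensures that $q(k)=\Omega(m^{-1/3}\rho^{-k})$. Hence $\sum_kd(k)^2/q(k)=O(m^{-1/3})$, and \eqref{eq:cond} yields
\begin{align}\label{eq:resid}
\Big\|\sum_{s\geqslant1}\frac{d(f_s)}{q(f_s)}\Big\|_{2,\theta}=O(m^{1/3}).
\end{align}

\subsubsection{The Score}

Under $Q_\theta$, the probability of $f$ is $\poi_{\lambda_0}(f_0)\prod_{s\geqslant1}q(f_s)$. Let $T$ be its logarithmic derivative in $\theta$. Write
\begin{align*}
N_k^*=\sum_{s\geqslant1}\I(f_s=k),\qquad Y=\sum_{s\geqslant1}\lambda_s\I(f_s=0).
\end{align*}
When $\sum_sf_s=n$, the law of $\lambda$ given $f$ is the same under $P_\theta$ and $Q_\theta$. Differentiating both $G_\theta$ and $r$, we find for such $f$ that
\begin{align*}
T=\frac r{m'}\Big(\frac{N_1^*}{q(1)}-\frac{N_0^*}{q(0)}\Big)+\frac1{m'}\sum_{s\geqslant1}\frac{d(f_s)}{q(f_s)}+(\partial_\theta\log r)\big(n-\E_\theta[\Lambda\mid f]\big).
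\end{align*}
Moreover, $\E_\theta[Y\mid f]=N_0^*\,q(1)/q(0)$. Put
\begin{align*}
\omega_\theta=\frac{m'q(1)}r=ma(c)\big(1+O(\Delta/m)\big),\qquad y=\frac{m'q(1)}n\int x\,d\nu.
\end{align*}
Then \eqref{eq:r} and \eqref{eq:resid} show that
\begin{align}\label{eq:score}
\big\|\omega_\theta T-\E_\theta[N_1^*-Y+y(\Lambda-n)\mid f]\big\|_{2,\theta}=O(m^{1/3}).
\end{align}

We compare this with the exact identity
\begin{align*}
Z=\big[\I(f_0=1)-x_0\I(f_0=0)\big]+N_1^*-Y+\frac Y\Lambda(\Lambda-n).
\end{align*}
Given $p$, the bracket has second moment at most $1+x_0^2\e^{-x_0}\leqslant2$. Since $Y\leqslant\Lambda$, \eqref{eq:numean} gives
\begin{align*}
\Big|\frac Y\Lambda-y\Big|\leqslant\frac{|\Lambda-n|}n+\frac{|Y-m'q(1)|}n+O(m^{-1/3}).
\end{align*}
The mean of $Y$ under $Q_\theta$ is $m'q(1)$. So by \eqref{eq:cond}, the right-hand side is $O(m^{-1/3})$ in $L^4(P_\theta)$. With \eqref{eq:Lambda} and H\"older's inequality, $\|(Y/\Lambda-y)(\Lambda-n)\|_{2,\theta}=O(m^{1/6})$. Thus \eqref{eq:score} becomes
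\begin{align*}
\big\|\omega_\theta T-\E_\theta[Z\mid f]\big\|_{2,\theta}=O(m^{1/3}).
\end{align*}

The score of $f$ under $P_\theta$ is $T^\circ=\partial_\theta\log P_\theta(f)=T-\E_\theta T$. Centering does not increase the $L^2$ norm, and $|\E_\theta Z|\leqslant1$ by \eqref{eq:bias}. So the last bound also holds with $T^\circ$ in place of $T$.

Since $\|Z\|_{2,\theta}=O(\sqrt m)$ by Theorem~\ref{thm:gap}, it follows that $\|\omega_\theta T^\circ\|_{2,\theta}=O(\sqrt m)$. Replacing $\omega_\theta$ by $ma(c)$ therefore costs $O(\Delta/\sqrt m)=o(m^{1/3})$. We arrive at
\begin{align}\label{eq:key}
\big\|\E_\theta[Z\mid f]-ma(c)\,T^\circ\big\|_{2,\theta}=O(m^{1/3})=o(\sqrt\Delta).
\end{align}

\subsubsection{Summing Up}

Now let $\theta$ have density $w$. The vector $f$ takes finitely many values, $P_\theta(f)$ is smooth in $\theta$, and $w(\pm\Theta)=0$. Integration by parts gives
\begin{align*}
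\E[T^\circ\mid f]=-\E\Big[\frac{w'(\theta)}{w(\theta)}\,\Big|\,f\Big],\qquad\text{so that}\quad\big\|\E[T^\circ\mid f]\big\|_2\leqslant\frac\pi\Theta.
\end{align*}
By \eqref{eq:key} and Jensen's inequality,
\begin{align*}
\big\|\E[Z\mid f]\big\|_2\leqslant\frac{\pi ma(c)}\Theta+o(\sqrt\Delta)=\Big(\frac{\pi a(c)}L+o(1)\Big)\sqrt\Delta.
\end{align*}
Inserting this and \eqref{eq:first} into \eqref{eq:bayes}, we obtain, for every fixed $\epsilon$ and $L$,
\begin{align*}
\frac{n\alpha-n^2R(n,m)}{\Delta}\leqslant\Big(\frac43+2\epsilon\Big)\mu L+\frac{\pi^2a(c)^2}{L^2}+o(1).
\end{align*}

Every sequence of pairs $(n,m)$ has a subsequence along which $\mu$ and $c$ converge. Pass to the limit along it, let $\epsilon\to0$, and optimize over $L$:
\begin{align*}
\inf_{L>0}\Big(\frac43\mu L+\frac{\pi^2a(c)^2}{L^2}\Big)=\big(12\pi^2\mu^2a(c)^2\big)^{1/3}=K.
\end{align*}
This identity also holds when $\mu=0$. As the sequence was arbitrary, $n^2R(n,m)\geqslant n\alpha-(K+o(1))\Delta$ uniformly, and the proof is complete. \hfill$\square$

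\section{Conclusion}

The worst-case error of the Good--Turing estimator is the minimax risk to first order, for all large sample and alphabet sizes. When $m/n$ stays below and away from $1/W(2)$, the best possible improvement is $(K+o(1))(m\log m)^{2/3}/n^2$. It is achieved by a nonlinear correction built from the higher occupancy numbers. The result is asymptotic, and we make no claim about the size of the gain at moderate $m$.

\end{document}
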